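# Extending samples across a boundary: sharp rates and a gap in the smoothness scale

Claude

*Autonomous unpublished manuscript*

**Abstract** Reflection and pseudo-data methods try to make a sample from a domain with a boundary look like a sample from a smooth density on the whole space. We determine when this is possible. Let $f$ be a density on a known bounded Lipschitz domain in $\mathbb R^d$, of Hölder smoothness $s$ and bounded away from zero near the boundary. We move an arbitrarily small expected fraction $\varepsilon$ of $n$ observations out of the domain. The resulting $n$ points approximate, in total variation, an independent sample from a density on $\mathbb R^d$ that equals $(1-\varepsilon)f$ on the domain and has smoothness $s$, with a larger Hölder constant. The error is zero for $s\le1$. For $s>1$ it is at most of order $\min\{1,n^{(d-1-2s)/(2d)}\}$, and no randomized transformation improves this order uniformly over a nondegenerate Hölder class. Thus the error can be made to vanish if and only if $s\le1$ or $s>(d-1)/2$, which covers every $s$ exactly when $d\le3$. In these cases, risk bounds under bounded loss and coverage guarantees for Hölder densities on $\mathbb R^d$ carry over to the domain. In the remaining range, $m\le n$ points can be produced with vanishing error if and only if $m=o(n^{(2s+1)/d})$. Fractal boundaries satisfying a corkscrew condition are also treated.

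**Keywords** Nonparametric density estimation · Boundary correction · Hestenes' extension · Pseudo-data · Le Cam deficiency

## 1 Introduction

Much of the theory of density estimation assumes an independent and identically distributed (IID) sample $X_1,\dots,X_n$ from a density that is smooth on all of $\mathbb R^d$. Under this assumption there are estimators, adaptive selection rules, tests and confidence sets with well understood properties. When the density $f$ is smooth only on a domain $\Omega$ and drops to zero across its boundary, each procedure usually has to be repaired and analyzed again.

One family of repairs changes the estimator. It includes boundary kernels and local polynomials (Jones 1993; Bertin et al. 2025; Bertin and Klutchnikoff 2026). A second family changes the data. Schuster (1985) adds the mirror images of the observations. Cowling and Hall (1996) build pseudo-data from order statistics. Zhang et al. (1999) and Karunamuni and Alberts (2005) reflect transformed observations.

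Mynbaev and Martins-Filho (2018) gave the second approach a general principle. If one estimates a smooth extension of $f$, the theory on a domain should become a special case of the theory without a boundary. On the half-axis they use the extension of Hestenes (1941), which amounts to applying an ordinary kernel to

$$\frac1n\sum_{i=1}^n\Big(\delta_{X_i}+\sum_j\frac{k_j}{w_j}\,\delta_{-X_i/w_j}\Big),\qquad w_j>0.\tag{1}$$

This gives the usual order of the bias for any degree of smoothness. However, (1) is not a sample. Matching one derivative at zero forces $\sum_jk_jw_j=-1$, so some weights are negative. Each observation also appears several times, which changes the variance at the boundary. The principle is therefore established for the bias of a linear estimator, and it does not yet apply to other procedures or to distributions of statistics.

We ask whether the principle holds in full. *Can a sample from $f$ be turned into an IID sample from a smooth extension of $f$?* If it can, the boundary is dealt with once, before any procedure is chosen.

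Suppose that $\Omega$ is a known bounded Lipschitz domain, and that $f$ ranges over a nondegenerate Hölder class of order $s$ whose members are bounded away from zero near the boundary. Fix $\varepsilon\in(0,1)$. Require the extension to equal $(1-\varepsilon)f$ on $\Omega$ and to have Hölder norm below a sufficiently large constant. We prove that the smallest total variation error attainable with $n$ output points is

$$0\quad\text{if }s\le1,\qquad\text{and of exact order}\quad\min\big\{1,\;n^{(d-1-2s)/(2d)}\big\}\quad\text{if }s>1.\tag{2}$$

On an interval, and also on the half-axis, the order for $s>1$ is $n^{-s}$. In dimensions up to three the error vanishes for every $s$. From dimension four on there is a gap $1<s\le(d-1)/2$ in which no transformation of the data succeeds, although both rougher and smoother classes can be handled. For $s=2$, the usual assumption in kernel estimation, the boundary can be removed if and only if $d\le4$.

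The construction replaces the negative weights of (1) by thinning. An observation is first reflected at random. The reflected point is then accepted or rejected by a coin whose bias is computed from a fixed number of other observations, and no observation is used twice. The lower bound rests on a monotonicity. Raising $f$ just inside the boundary can force every smooth extension to fall just outside it. But in a region that is usually empty, the data can give almost no evidence that $f$ has been *lowered*.

Several ingredients are known. Gluing polynomials fitted on interior balls is the extension method of Whitney (1934), in the form used by Jones (1981). Making a coin of prescribed bias from other random inputs is the Bernoulli factory problem (Keane and O'Brien 1994; Nacu and Peres 2005). Our criterion is a version of the deficiency of Le Cam (1964), which Axelrod et al. (2022) use for the different task of enlarging a sample from the same distribution. Lower bounds on deficiencies through perturbations at the scale of the spacing between observations go back to Brown and Zhang (1998).

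Signed weights cause no difficulty in Gaussian white noise, so one might try to use the equivalence theorem of Nussbaum (1996). In dimension $d$, that equivalence is expected for $s>d/2$ (see Ray and Schmidt-Hieber 2018). Our construction uses no Gaussian approximation, and its threshold is half the dimension of the boundary. We know of no earlier result on the rate in (2) or on the gap.

Section 2 formulates the problem. Section 3 gives the construction, and Sect. 4 shows that its rate is optimal. Section 5 deals with unknown smoothness, vanishing densities and jumps. Section 6 draws the consequences for estimation, and Sect. 7 concludes. The proofs are in the Appendix.

## 2 Extension of densities and extension of samples

Let $\Omega\subset\mathbb R^d$ be a known open set with compact, nonempty boundary. Write $\rho(x)$ for the distance from $x$ to $\partial\Omega$, $B(z,r)$ for an open ball and $|A|$ for Lebesgue measure.

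**Assumption 1** There is $\kappa\in(0,1/2]$ such that, for all $z\in\partial\Omega$ and $0<r\le1$, each of the sets $B(z,r)\cap\Omega$ and $B(z,r)\setminus\overline\Omega$ contains a ball of radius $\kappa r$.

This is the two-sided corkscrew condition of Jerison and Kenig (1982), and it is in force throughout. It holds for $(0,\infty)$, for bounded Lipschitz domains and for the von Koch snowflake. It excludes cusps, at which even the minimax rate of estimation can be slower than on $\mathbb R^d$ (Bertin and Klutchnikoff 2026).

Let $N(r)$ be the largest number of points of $\partial\Omega$ with pairwise distances at least $r$. A comparison of volumes gives

$$N(r)\le N(r')\le C_d\,(r/r')^dN(r),\qquad 0<r'\le r.\tag{3}$$

For a bounded Lipschitz domain, $N(r)\asymp r^{1-d}$ as $r\to0$.

For $s>0$ put $\ell=\lceil s\rceil-1$. For $F:\mathbb R^d\to\mathbb R$ define

$$\|F\|_s=\max_{|\alpha|\le\ell}\|\partial^\alpha F\|_\infty+\max_{|\alpha|=\ell}\,\sup_{x\ne y}\frac{|\partial^\alpha F(x)-\partial^\alpha F(y)|}{|x-y|^{s-\ell}}.$$

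Let $\mathcal F(s,L,b)$ be the class of probability densities $f$ on $\Omega$ such that $f=F|_\Omega$ for some $F$ with $\|F\|_s\le L$, and $f\ge b$ on $\Omega\cap\{\rho\le1\}$. We take $b>0$ unless stated otherwise. Values of $f$ on $\partial\Omega$ are defined by continuity.

Fix $\varepsilon\in(0,1)$ and $M<\infty$. An *admissible extension* of $f$ is a probability density $g$ on $\mathbb R^d$ with

$$g=(1-\varepsilon)f\ \text{ on }\Omega,\qquad\|g\|_s\le M.$$

The known factor $1-\varepsilon$ leaves room for mass outside $\Omega$. We measure the difficulty of extending a sample by

$$\Delta(n,m)=\inf_T\ \sup_{f\in\mathcal F(s,L,b)}\ \inf_\pi\ \mathrm{TV}\Big(\mathcal L_f\big(T(X_1,\dots,X_n)\big),\ \int g^{\otimes m}\,\pi(\mathrm dg)\Big).\tag{4}$$

Here $T$ runs over all randomized maps from $\Omega^n$ to $(\mathbb R^d)^m$, $\mathcal L_f$ is the law under IID sampling from $f$, and $\mathrm{TV}$ is total variation distance. The measure $\pi$ runs over probability distributions on the admissible extensions of $f$. If there are none, the inner infimum is one.

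Allowing mixtures lets $T$ choose its extension at random, which strengthens the lower bound. Our upper bounds use a single extension. The rate will be expressed through

$$\delta_{n,m}=n^{-s/d}\Big(\frac mn\,N(n^{-1/d})\Big)^{1/2},\qquad\delta_n=\delta_{n,n}.\tag{5}$$

Positive constants $c,C$ may depend on $\Omega$ and the other fixed parameters, but never on $n$, $m$ or $f$.

## 3 Extension by reflection and thinning

Put $r_j=2^{-j}$. For each $j\ge0$ fix a maximal $r_j$-separated subset of $\partial\Omega$. Its points label the *nodes* of level $j$. A node $v$ of level $j$ has a position $z_v$ and a size $r_v=r_j$. If $j\ge1$, give $v$ a parent of level $j-1$ at distance less than $r_{j-1}$. Write $v\preceq u$ if $u=v$ or $u$ is an ancestor of $v$. In that case $|z_v-z_u|<2r_u$.

Choose a ball of radius $\kappa r_v$ in $\Omega\cap B(z_v,r_v)$, and let $B_v$ be the concentric ball of half that radius. Put

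$$V_v=B(z_v,3r_v),\qquad V_u^+=B(z_u,5r_u),\qquad f_v=\frac1{|B_v|}\int_{B_v}f.$$

Then $V_v\subset V_u^+$ whenever $v\preceq u$. The first lemma attaches to each interior ball a much thinner exterior region.

**Lemma 1** (1) *There is $C_0$ such that no point lies in more than $C_0$ of the balls $B_v$. Also, $|\partial\Omega|=0$ and $N(r)\le Cr^{\gamma-d}$ for some $\gamma>0$ and all $r\le1$.*

(2) *For every $\omega>0$ there are smooth functions $\varphi_v\ge0$, supported in $V_v\setminus\overline\Omega$, with $|\partial^\alpha\varphi_v|\le C_\alpha r_v^{-|\alpha|}$. No point lies in supports from more than three levels. The function $\chi$ that equals $1$ on $\overline\Omega$ and $\sum_v\varphi_v$ elsewhere is smooth, with bounded derivatives of every order. Moreover,*

$$\sum_{v\preceq u}\int\varphi_v\le\omega|B_u|\quad\text{for every node }u.\tag{6}$$

Sending observations from $B_v$ to random points with density proportional to $\varphi_v$ produces an exterior density proportional to $\sum_v\varphi_vf_v$. This is smooth enough when $s\le1$. For larger $s$, the term $f_v$ must be multiplied by a factor close to $F(x)/f_v$. We obtain that factor from a coin.

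Fix an integer $S\ge1$, an upper bound for the smoothness. Let $\Phi_u(x,y)$ be the reproducing kernel of the polynomials of degree less than $S$ for the uniform distribution on $B_u$. Put

$$P_u(x)=\frac1{|B_u|}\int_{B_u}\Phi_u(x,y)f(y)\,\mathrm dy.$$

For $v\preceq u$, let $\bar\Phi_{uv}(y)$ and $\bar P_{uv}$ be the averages of $\Phi_u(\cdot,y)$ and $P_u$ over $B_v$. Define

$$\xi_{uv}(x,y)=\big(\Phi_u(x,y)-\bar\Phi_{uv}(y),\ \bar\Phi_{uv}(y)-1\big),\qquad x\in V_v,\ y\in B_u.$$

By scaling, all these vectors lie in one square $[-A,A]^2$, where $A$ depends only on $d,\kappa,S$. If $Z$ has the law of $X_1$ given $X_1\in B_u$, then

$$E\,\xi_{uv}(x,Z)=(\alpha,\beta),\qquad\alpha=\frac{P_u(x)-\bar P_{uv}}{f_u},\qquad\beta=\frac{\bar P_{uv}}{f_u}-1.\tag{7}$$

The desired factor is approximated by $P_u(x)/\bar P_{uv}=1+\alpha/(1+\beta)$.

**Lemma 2** *There are an integer $\nu$, a polynomial $H(\alpha,\beta)$ divisible by $\alpha$, and a function $\widehat H:([-A,A]^2)^\nu\to[-\frac12,\frac12]$ such that*

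$$E\,\widehat H(\xi_1,\dots,\xi_\nu)=H(E\xi_1)$$

*for all IID vectors $\xi_i$ in the square. Near the origin,*

$$\Big|H(\alpha,\beta)-\frac\alpha{1+\beta}\Big|\le C(|\alpha|+|\beta|)^S.\tag{8}$$

Apply Lemma 1 with $\omega=\varepsilon/(32\nu C_0)$. Fix also a smooth density $\varphi_*$ with compact support outside $\overline\Omega$. The transformation has three steps.

*Step 1 (reflection).* Independently for each $i$, and given $X_i$, attach exactly one label to the index $i$:

- *kept*, with probability $1-\varepsilon$;
- *reflected at $v$*, with probability $2(1-\varepsilon)|B_v|^{-1}\int\varphi_v$, for each $v$ with $X_i\in B_v$;
- *helper of $v$*, with probability $\varepsilon/(2C_0)$, for each $v$ with $X_i\in B_v$;
- *idle*, with the remaining probability, which is nonnegative by (6).

If $i$ is reflected at $v$, draw a candidate $X_i'$ from the density $\varphi_v/\int\varphi_v$.

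*Step 2 (allocation).* Take the reflected indices in increasing order. An index reflected at $v$ visits $v$, then its parent, and so on. It stops at the first node $u$ that has at least $\nu$ unused helpers and takes the $\nu$ of them with the smallest indices, say $i_1,\dots,i_\nu$. If it finds no such node, it remains unassigned.

*Step 3 (thinning).* Accept the candidate $X_i'$ with probability

$$\tfrac12+\tfrac12\widehat H\big(\xi_{uv}(X_i',X_{i_1}),\dots,\xi_{uv}(X_i',X_{i_\nu})\big),$$

or with probability $\frac12$ if $i$ is unassigned. Put $Y_i=X_i$ if $i$ is kept, and $Y_i=X_i'$ if its candidate is accepted. In all other cases draw $Y_i$ from $\varphi_*$.

The transformation depends only on $\Omega$, $\varepsilon$ and $S$. It involves no bandwidth and no pilot estimate of $f$. Every output point in $\Omega$ is an original observation.

**Theorem 1** *Let $0<s\le1$. Omit Step 2 and accept every candidate with probability $\frac12$. There is $M_0<\infty$ such that, for every $f\in\mathcal F(s,L,0)$, the points $Y_1,\dots,Y_n$ are exactly IID from a density $g_f$ with $g_f=(1-\varepsilon)f$ on $\Omega$ and $\|g_f\|_s\le M_0$. The density $g_f$ does not depend on $n$.*

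This is a randomized form of Schuster's reflection. The next theorem is the main positive result.

**Theorem 2** *Let $0<s\le S$, and let $Y_1,\dots,Y_n$ be produced by Steps 1–3. There are $M_0,C<\infty$ with the following property. Every $f\in\mathcal F(s,L,b)$ has a density $g_f$, not depending on $n$, such that $g_f=(1-\varepsilon)f$ on $\Omega$, $\|g_f\|_s\le M_0$, and the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}\big(\mathcal L_f(Y_1,\dots,Y_m)\,\big\|\,g_f^{\otimes m}\big)\le C\delta_{n,m}^2,\qquad1\le m\le n.\tag{9}$$

*In particular, $\Delta(n,m)\le C\delta_{n,m}$ whenever $M\ge M_0$.*

*Remark 1* The only source of error is a shortage of helpers. Shortages become common at nodes of size $r=n^{-1/d}$. There are about $N(r)$ such nodes, and each contributes about $r^{2s}$ to the divergence.

## 4 The best attainable rate

The shortage of helpers might seem to be a defect of this particular construction. In fact every transformation meets the same limit. We only need the class to leave room for perturbations, and this is what *nondegenerate* means in this paper.

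**Assumption 2** The class $\mathcal F(s,L_0,b_0)$ is nonempty for some $L_0<L$ and $b_0>b$.

**Theorem 3** *Let $s>1$, let Assumption 2 hold, and fix any $\varepsilon\in(0,1)$ and $M<\infty$. For all large $n$ and all $m$ with $n/N(n^{-1/d})\le m\le n$,*

$$\Delta(n,m)\ge c\min\{1,\delta_{n,m}\}\qquad\text{and}\qquad\Delta(n,m)\ge1-C\delta_{n,m}^{-2}.\tag{10}$$

Thus $\Delta(n,n)\asymp\min\{1,\delta_n\}$ for $s>1$ and $M\ge M_0$. When the boundary has a dimension, the result takes the following form.

**Corollary 1** *Suppose that $N(r)\asymp r^{-D}$ as $r\to0$, that Assumption 2 holds and that $M\ge M_0$.*

(1) *If $s\le1$, then $\Delta(n,n)=0$.*

(2) *If $s>1$, then $\Delta(n,n)\asymp\min\{1,n^{(D-2s)/(2d)}\}$. If $1<s<D/2$, then $\Delta(n,n)\to1$.*

(3) *If $1<s\le D/2$ and $m_n\le n$, then $\Delta(n,m_n)\to0$ if and only if $m_n=o\big(n^{(2s+d-D)/d}\big)$.*

Taking $D=d-1$ gives (2).

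*Remark 2* The gap does not contradict the nesting of Hölder classes, because the extension is required to be as smooth as $f$. Inside the gap, Theorem 1 still yields an exact sample from a Lipschitz extension. It is the smoothness $s$ that cannot be retained.

*Remark 3* Theorem 3 does not say that estimation is slower in the gap. Local polynomials attain the usual pointwise rates on Lipschitz domains (Bertin et al. 2025). The theorem says that, in the gap, the problem on the domain cannot be reduced to the problem on $\mathbb R^d$ by extending the sample at its full size.

## 5 Unknown smoothness, vanishing densities and jumps

Theorems 1 and 2 use different transformations. A small change gives one transformation that serves both sides of the gap. For $n\ge3$, let $J$ be the largest integer with $nr_J^d\ge(\log n)^2$. In Step 2, let an index reflected at a node of level greater than $J$ begin its search at that node's ancestor of level $J$.

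**Theorem 4** *Let $0<s\le S$ and $f\in\mathcal F(s,L,b)$, and use the modified transformation, which does not depend on $s,L,b$. There is a density $g$, possibly depending on $n$, with $g=(1-\varepsilon)f$ on $\Omega$, $\|g\|_s\le C$ and*

$$\mathrm{TV}\big(\mathcal L_f(Y_1,\dots,Y_n),g^{\otimes n}\big)\le\begin{cases}C\exp\{-c(\log n)^2\},&s\le1,\\ C(\log n)^{1+2s/d}\,\delta_n,&s>1.\end{cases}$$

On a bounded Lipschitz domain, this error vanishes for every $s\le S$ outside the gap.

*Remark 4* For $s>1$ the condition $b>0$ cannot simply be dropped, since $f(x)=2x$ on $(0,1)$ has no nonnegative differentiable extension. It can be enforced, however. Replace each observation, with probability $\varepsilon'$, by a draw from the standard Gaussian density conditioned on $\Omega$, denoted by $f_*$. Then Theorem 2 applies to $(1-\varepsilon')f+\varepsilon'f_*$ for every $f\in\mathcal F(s,L,0)$. On $\Omega$, the density $f$ is a known affine function of the resulting $g$.

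*Remark 5* The proofs of Theorems 1, 2 and 4 do not use $\int_\Omega f=1$. They therefore apply to one smooth piece of a density with a jump across a known surface, provided that observations outside $\Omega$ are labeled idle. This is the setting of McCrary (2008) and of Mynbaev and Martins-Filho (2018, Sect. 4).

## 6 Estimation from an extended sample

Let $Y_1,\dots,Y_n$ come from Theorem 1 if $s\le1$ and from Theorem 2 if $s>1$. Put $e_n=0$ in the first case and $e_n=C\delta_n$ in the second.

**Corollary 2** (1) *Let $\hat a$ be any decision rule based on $n$ points of $\mathbb R^d$, and let $\Lambda(a,g|_\Omega)$ be a loss with values in $[0,1]$. Then*

$$\sup_{f\in\mathcal F(s,L,b)}E_f\,\Lambda\big(\hat a(Y_1,\dots,Y_n),(1-\varepsilon)f\big)\le\sup_{\|g\|_s\le M_0}E_g\,\Lambda(\hat a,g|_\Omega)+e_n,$$

*where the right side refers to IID sampling from a density $g$ on $\mathbb R^d$.*

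(2) *Suppose that $e_n\to0$. Let $K$ be a bounded, compactly supported kernel with $\int K=1$ whose moments of orders $1,\dots,\ell$ vanish. Put*

$$\hat f(x)=\frac1{(1-\varepsilon)nh^d}\sum_{i=1}^nK\Big(\frac{x-Y_i}h\Big).$$

*If $nh^d\to\infty$ and $nh^{d+2s}\to0$, then for every $f\in\mathcal F(s,L,b)$ and every $x\in\overline\Omega$,*

$$\sqrt{nh^d}\,\big(\hat f(x)-f(x)\big)\xrightarrow{d}\mathcal N\Big(0,\ \frac{f(x)}{1-\varepsilon}\int K^2\Big).$$

Part (1) covers nonlinear and data-driven procedures. With indicator losses it transfers rates of convergence in probability, levels of tests and coverage of confidence bands. Part (2) gives the same limit law at interior points, faces and corners. For the estimator based on (1), the boundary has its own variance constant (Mynbaev and Martins-Filho 2018, Theorem 3).

*Remark 6* The cost of the boundary now lies in $M_0$, and hence in bias constants. This constant must grow as $\varepsilon\to0$, because $g$ is at least $(1-\varepsilon)b$ on the boundary and has mass only $\varepsilon$ outside. Corollary 2 therefore does not transfer sharp minimax constants.

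## 7 Summary and conclusions

For Hölder densities bounded away from zero near a known corkscrew boundary, we found the exact order of the error with which a sample can be turned into a sample from an equally smooth extension. On bounded Lipschitz domains in dimensions up to three, the error always vanishes. There, the principle of Mynbaev and Martins-Filho (2018) holds for arbitrary procedures. In higher dimensions it fails, in this strong form, exactly when $1<s\le(d-1)/2$.

The construction was designed to attain the rate. Its constants have not been optimized, and we have not studied it by simulation. The best relation between $\varepsilon$ and $M_0$, and the location of the gap for Besov classes, remain to be determined.

## Appendix: Proofs

**Proof of Lemma 1** (1) If $y\in B_v$, then $\kappa r_v/2\le\rho(y)<r_v$ and $|y-z_v|<r_v$. The first relation allows boundedly many levels, and the second allows boundedly many nodes in each level. This gives $C_0$.

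By maximality, $\{\rho\le r_j\}$ is covered by the balls $B(z_v,2r_j)$ of level $j$, each of volume $(4/\kappa)^d|B_v|$. Put $a_j=|\{\rho\le r_j\}|$ and $t_j=\sum_{i\ge j}a_i$. All balls $B_v$ of level at least $j$ lie in $\{\rho\le r_j\}$, so

$$t_j\le(4/\kappa)^dC_0\,a_j=C(t_j-t_{j+1}).$$

Hence $t_j$ decays geometrically and $a_j\le Cr_j^\gamma$ for some $\gamma>0$. In particular $|\partial\Omega|=0$. Balls of radius $r/2$ around $r$-separated boundary points are disjoint subsets of $\{\rho\le r\}$, which gives $N(r)r^d\le Cr^\gamma$.

(2) Let $\eta=2^{-k}$, with $k$ chosen below. By mollifying an indicator, obtain a smooth $\chi_j$ with values in $[0,1]$ that equals one on $\{\rho\le\eta r_j/2\}$ and zero on $\{\rho\ge\eta r_j\}$, with $|\partial^\alpha\chi_j|\le C_\alpha(\eta r_j)^{-|\alpha|}$. Then $\chi_j-\chi_{j+1}$ is nonnegative and supported in $\{\eta r_j/4\le\rho\le\eta r_j\}$.

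For the nodes of level $j$, take smooth $\theta_v\ge0$ supported in $V_v$, with $|\partial^\alpha\theta_v|\le C_\alpha r_j^{-|\alpha|}$ and $\sum_v\theta_v=1$ on $\{\rho\le r_j\}$. Put $\varphi_v=\theta_v(\chi_j-\chi_{j+1})$ outside $\overline\Omega$, and $\varphi_v=0$ on $\overline\Omega$. The sum over all nodes telescopes to $\chi_0$ outside $\overline\Omega$. This gives all the stated properties except (6).

Let $u$ have level $j$, and put $E_i=\{\rho\le r_i\}\cap V_u^+$ for $i\ge j$. The left side of (6) is at most $|E_{j+k}|$. The covering used in part (1) gives $|E_i|\le C\sum_w|B_w|$, where $w$ runs over the nodes of level $i$ with $B_w\subset B(z_u,8r_u)$. Sum over $i=j,\dots,j+k$ and use that the sets $E_i$ decrease:

$$(k+1)|E_{j+k}|\le CC_0|B(z_u,8r_u)|\le C'|B_u|.$$

Since $C'$ does not depend on $k$, (6) holds for $k\ge C'/\omega$. □

**Proof of Lemma 2** For a positive integer $q$ let

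$$H(\alpha,\beta)=\Big(\alpha\sum_{i=0}^{S-1}(-\beta)^i\Big)\Big[1-\Big(\frac{\alpha^2+\beta^2}{2A^2}\Big)^S\Big]^q.$$

This polynomial satisfies (8). On the square the bracket lies in $[0,1]$, and it equals one only at the origin, where the first factor vanishes. We can therefore fix $q$ so that $|H|\le\frac14$ on the square.

Write each monomial of $H$ as a product of $k$ coordinates. Replace it by the average, over all $k$-tuples of distinct indices in $\{1,\dots,\nu\}$, of the product of the corresponding coordinates of $\xi_{i_1},\dots,\xi_{i_k}$. This defines $\widehat H$, which is unbiased by independence.

Averaging over all tuples instead would give $H$ at the sample mean. The fraction of tuples with a repeated index is at most $k^2/\nu$. Hence $|\widehat H|\le\frac14+C/\nu\le\frac12$ for large $\nu$. □

We need two further lemmas. From now on $F$ is a function with $F|_\Omega=f$ and $\|F\|_s\le L$.

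**Lemma 3** *Let $Q_v$ be polynomials of bounded degree with $|Q_v-F|\le Cr_v^s$ on $V_v$. Define $G=F$ on $\overline\Omega$ and $G=\sum_v\varphi_vQ_v$ elsewhere. Then $\|G\|_s\le C'$.*

*Proof* We have $G=\chi F+\sum_jG_j$, where $G_j$ is the sum of $\varphi_v(Q_v-F)$ over the nodes of level $j$.

Let $T_v$ be the Taylor polynomial of $F$ of degree $\ell$ at $z_v$. Apply Taylor's formula to $F-T_v$, and the equivalence of norms on polynomials to $Q_v-T_v$. It follows that $x\mapsto r_v^{-s}(Q_v-F)(z_v+r_vx)$ has bounded Hölder norm of order $s$ on $B(0,3)$.

Multiply by $\varphi_v(z_v+r_vx)$, scale back, and use the bounded overlap of the $V_v$ within a level. This gives

$$\|G_j\|_s\le C,\qquad\|\partial^\alpha G_j\|_\infty\le Cr_j^{s-|\alpha|}\quad(|\alpha|\le\ell).$$

The series therefore converges uniformly, together with its derivatives up to order $\ell$. Each point lies in the supports of at most three of the $G_j$, so at most six terms contribute to any Hölder quotient. □

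For $v\preceq u$, let $H_{uv}(x)$ be the value of $H$ at the point $(\alpha,\beta)$ of (7). It is a polynomial of bounded degree in $x$, and $|H_{uv}|\le\frac12$ on $V_v$.

**Lemma 4** *Let $f\in\mathcal F(s,L,b)$ with $s\le S$. For $v\preceq u$ and $x\in V_v$,*

$$\big|1+H_{uv}(x)-F(x)/f_v\big|\le Cr_u^s.\tag{11}$$

*If $s\le1$, then also $|H_{uv}(x)|\le Cr_v^s$.*

*Proof* The kernel $\Phi_u$ is bounded on $V_u^+\times B_u$ and reproduces the Taylor polynomial of $F$. Hence $|P_u-F|\le Cr_u^s$ on $V_u^+$, and so $|\bar P_{uv}-f_v|\le Cr_u^s$. Also $f_u,f_v\ge b$.

The left side of (11) is bounded, so we may assume that $r_u$ is small. With $s'=\min\{s,1\}$, the oscillation of $F$ on $V_u^+$ is at most $Cr_u^{s'}$. Thus $|\alpha|+|\beta|\le Cr_u^{s'}$. Since $s'S\ge s$, (8) gives

$$1+H_{uv}(x)=\frac{P_u(x)}{\bar P_{uv}}+O(r_u^s)=\frac{F(x)}{f_v}+O(r_u^s).$$

If $s\le1$, the polynomial $P_u-F(z_u)$ is $O(r_u^s)$ on $V_u^+$, so its gradient there is $O(r_u^{s-1})$. As $\alpha$ divides $H$,

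$$|H_{uv}(x)|\le C|\alpha|\le Cr_vr_u^{s-1}\le Cr_v^s.\qquad\square$$

**Proof of Theorem 1** By Step 1,

$$P(i\text{ is reflected at }v,\ X_i'\in\mathrm dx)=2(1-\varepsilon)f_v\,\varphi_v(x)\,\mathrm dx.\tag{12}$$

The indices are treated independently. Hence the $Y_i$ are IID with density $(1-\varepsilon)G+c_f\varphi_*$, where $G$ is built from $Q_v=f_v$ as in Lemma 3 and $c_f\in[0,1]$. For $s\le1$ we have $|f_v-F|\le Cr_v^s$ on $V_v$, so Lemma 3 applies. □

**Proof of Theorem 2** (I) *The target density.* Consider an ideal procedure with the same Step 1, in which candidates are accepted independently. A candidate $x$ at node $v$ is accepted with probability $(1+H_{vv}(x))/2$. By (12), the output is IID with density

$$g_f=(1-\varepsilon)G+c_f\varphi_*,$$

where $G$ is built from $Q_v=f_v(1+H_{vv})$ and $c_f\in[0,1]$. By (11) and Lemma 3, $\|g_f\|_s\le M_0$. Clearly $g_f=(1-\varepsilon)f$ on $\Omega$.

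(II) *Comparison with the ideal procedure.* Let $\mathcal A$ consist of the labels, the candidates and the kept observations. It has the same law in both procedures, and it determines the allocation in Step 2.

Given $\mathcal A$, the helper observations are independent. A helper of $u$ has the law of $X_1$ given $X_1\in B_u$, because the probability of that label is constant on $B_u$. Different candidates use disjoint sets of helpers. The actual acceptance indicators are therefore conditionally independent. By Lemma 2 their probabilities are $(1+H_{uv}(X_i'))/2$, or $\frac12$ for unassigned indices.

Say that $i$ *passes* $u$ if it visits $u$ and finds fewer than $\nu$ unused helpers. If $i$ passes no node, its actual and ideal acceptance probabilities agree. Otherwise they differ by at most $Cr_u^s$, where $u$ is the last node passed. This follows from (11) when $i$ is assigned to the parent of $u$, and it is trivial when $u$ has level zero.

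All acceptance probabilities lie in $[\frac14,\frac34]$. In that range the divergence between two Bernoulli laws is at most a constant times the squared difference of their means. By the chain rule and data processing,

$$\mathrm{KL}\big(\mathcal L_f(Y_1,\dots,Y_m)\,\|\,g_f^{\otimes m}\big)\le C\sum_{i\le m}\sum_ur_u^{2s}\,P(i\text{ passes }u).\tag{13}$$

(III) *Shortages are rare.* We claim that

$$P(i\text{ passes }u)\le Cr_u^d\exp(-cnr_u^d).\tag{14}$$

Choose $j_1$, depending only on the class, such that $f_v\le2f_u$ whenever $v\preceq u$ and $u$ has level at least $j_1$. Consider such a $u$ first.

An index is a helper of $u$ with probability $q_u=\varepsilon f_u|B_u|/(2C_0)\asymp r_u^d$. By (6) and (12), it is reflected at some $v\preceq u$ with probability

$$p_u\le4\omega f_u|B_u|=q_u/(4\nu).$$

Among the indices other than $i$, let $U$ be the number of helpers of $u$, and let $R$ be the number reflected at nodes $v\preceq u$. If $i$ passes $u$, then $i$ is reflected at such a node and $U<\nu(R+1)$. These two events are independent. By Markov's inequality,

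$$P\big(U<\nu(R+1)\big)\le E\,e^{R+1-U/\nu}=e\big[1+(e-1)p_u-(1-e^{-1/\nu})q_u\big]^{n-1}\le e\cdot e^{-(n-1)q_u/(5\nu)}.$$

The last step uses $(e-1)/4\le0.43$ and $1-e^{-1/\nu}\ge0.63/\nu$. This proves (14) for levels at least $j_1$.

Only finitely many nodes have level at most $j_1$. By what was just proved, the probability that some index passes a node of level $j_1$ is at most $Cne^{-cn}$. Suppose this does not happen, but a node of smaller level is passed. Take such a node $u$ of the largest level. None of its children is passed, so only indices reflected at $u$ itself visit it.

The probability of being reflected at $u$ is at most $2\omega f_u|B_u|\le q_u/(4\nu)$. The same calculation and a union bound show that this case also has probability at most $Cne^{-cn}$. This proves (14) for the remaining nodes.

(IV) *Summation.* Let $r=n^{-1/d}$. By (13) and (14), the divergence is at most

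$$Cm\sum_{j\ge0}N(r_j)\,r_j^{d+2s}\exp\{-c(r_j/r)^d\}.$$

For $r_j\le r$, (3) gives $N(r_j)r_j^d\le CN(r)r^d$, and the remaining factors $r_j^{2s}$ sum to $O(r^{2s})$. For $r_j>r$ we have $N(r_j)\le N(r)$, and $\sum_j(r_j/r)^{d+2s}\exp\{-c(r_j/r)^d\}$ is bounded. The total is at most $CmN(r)r^{d+2s}=C\delta_{n,m}^2$. Pinsker's inequality gives the bound on $\Delta(n,m)$. □

**Proof of Theorem 3** Put $r=tn^{-1/d}$, where $t\in(0,1)$ is fixed in part (V). Until then, constants do not depend on $t$, although the meaning of "large $n$" does.

(I) *Perturbations that are nonnegative on the domain.* Take $f_0=F_0|_\Omega\in\mathcal F(s,L_0,b_0)$ with $\|F_0\|_s\le L_0$. Let $z_1,\dots,z_N$ be $10r$-separated points of $\partial\Omega$, where $N=N(10r)$.

Let $a_i$ be the center of a ball of radius $\kappa r$ in $B(z_i,r)\setminus\overline\Omega$. Let $y_i\in\partial\Omega$ be a point of $\overline\Omega$ nearest to $a_i$, and put $R_i=|a_i-y_i|\in[\kappa r,r]$. Fix a smooth $\zeta$ with values in $[0,1]$ that equals one on the unit ball and is supported in $B(0,2)$. Define

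$$\psi_i(x)=c_0R_i^s\Big(\frac{|x-a_i|^2}{R_i^2}-1\Big)\,\zeta\Big(\frac{x-a_i}{R_i}\Big).$$

The supports lie in the disjoint balls $B(z_i,3r)$, and $\psi_i\ge0$ on $\Omega$.

For $\sigma\in\{-1,1\}^N$ put $F_\sigma=F_0+\sum_i\sigma_i\psi_i$. For a small constant $c_0$ we have $\|F_\sigma\|_s\le(L+L_0)/2$. By Lemma 1, uniformly in $\sigma$,

$$Z_\sigma=\int_\Omega F_\sigma=1+O(Nr^{d+s})=1+o(r^s).$$

Hence $f_\sigma=Z_\sigma^{-1}F_\sigma|_\Omega$ belongs to $\mathcal F(s,L,b)$ for large $n$. We may assume that each $f_\sigma$ has an admissible extension, since otherwise $\Delta(n,m)=1$.

(II) *Every extension moves in the opposite direction.* Let $g$ be an admissible extension of $f_\sigma$. The function $g-(1-\varepsilon)F_\sigma/Z_\sigma$ vanishes on $\Omega$, so its derivatives up to order $\ell$ vanish at $y_i$. Its absolute value is therefore at most $C|x-y_i|^s$.

For $0<\eta<\kappa/3$, let $D_i$ be the ball of radius $\eta r$ centered at $y_i+2\eta r(a_i-y_i)/R_i$. On $D_i$ we have $|x-y_i|\le3\eta r$ and $|x-a_i|\le R_i-\eta r$. The second inequality gives $\psi_i\le-c_0\kappa^{s-1}\eta r^s$. Thus, on $D_i$,

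$$\sigma_i\big(g-(1-\varepsilon)F_0\big)\le-(1-\varepsilon)c_0\kappa^{s-1}\eta r^s+C\eta^sr^s+o(r^s).$$

Because $s>1$, we can fix $\eta$ so small that, for large $n$, the right side is at most half of its first term. Put $\tau=c_0\kappa^{s-1}\eta r^s/(8L)$. Since $F_0\le L$,

$$\sigma_i\big(g-(1-\varepsilon)F_0\big)\le-4\tau(1-\varepsilon)F_0\quad\text{on }D_i.\tag{15}$$

For large $n$ we also have $4\tau\le1$, and on $D_i$ we have $F_0\ge b$ and $g\le2(1-\varepsilon)F_0$.

Choose sets $A_i\subset D_i$ with $(1-\varepsilon)\int_{A_i}F_0=c_1r^d$, where $c_1\le1$ is a small constant. Put

$$x_0=mc_1r^d/2\le\tfrac12,\qquad p=1-e^{-x_0}\in[x_0/2,x_0],\qquad\mu=pN.$$

Let $\sigma$ be uniformly distributed, and let $m'$ be an independent Poisson variable with mean $m/2$. Given a sequence of $m$ points, let $I$ be the set of $i$ such that $A_i$ contains one of the first $\min\{m',m\}$ points. Our statistic is

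$$W=\sum_{i\in I}\sigma_i.$$

Fix a randomized map $T$ and mixing distributions $\pi_\sigma$ for which the total variation distance in (4) is at most $\Delta'$ for every $f_\sigma$. We shall bound $\Delta'$ from below.

(III) *Sampling from an extension.* Let $\mathbb Q$ be the law of $(\sigma,I)$ when $g$ is drawn from $\pi_\sigma$ and $I$ is computed from $m'$ IID points from $g$. Using $m'$ in place of $\min\{m',m\}$ changes this law by at most $e^{-cm}$.

Given $\sigma$ and $g$, the events $\{i\in I\}$ are independent. Their probabilities are $1-\exp(-\frac m2\int_{A_i}g)\le4p$. The derivative of $1-e^{-x}$ is at least $1/e$ on $[0,1]$. By (15), the probability is therefore at most $p(1-\tau)$ when $\sigma_i=1$, and at least $p(1+\tau)$ when $\sigma_i=-1$.

Let $I^0$ contain each $i$ independently with probability $p(1-\tau\sigma_i)$, given $\sigma$. We can couple $I$ and $I^0$ so that

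$$W\le W^0=\sum_{i\in I^0}\sigma_i.$$

The cardinality $\#I^0$ is binomial with mean $\mu$. Given $I^0$, the signs $\sigma_i$ with $i\in I^0$ are IID with mean $-\tau$. Also $EW^0=-\tau\mu$ and $\operatorname{Var}W^0\le\mu$.

(IV) *Transforming a sample from $f_\sigma$.* Let $\Pi$ be a Poisson process on $\Omega$ with intensity $2nF_\sigma$. Except with probability $e^{-cn}$ it has at least $n$ points. In that case, $n$ of them chosen at random without replacement form an IID sample from $f_\sigma$. Apply $T$ to this sample, or to fixed points in the exceptional case, and compute $I$. Let $\mathbb P$ be the resulting law of $(\sigma,I)$.

Given $\Pi$, the set $I$ is independent of $\sigma$. The likelihood of $\sigma$ given $\Pi$ is proportional to

$$\prod_{i=1}^N\Big[\exp\Big(-2n\sigma_i\int_\Omega\psi_i\Big)\prod_{X\in\Pi}\Big(1+\sigma_i\frac{\psi_i(X)}{F_0(X)}\Big)\Big].$$

Hence the signs are independent given $(\Pi,I)$. Since $\psi_i\ge0$ on $\Omega$, the posterior odds of $\sigma_i=1$ against $\sigma_i=-1$ are at least $\exp(-4n\int_\Omega\psi_i)$, whatever the data. Therefore

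$$E(\sigma_i\mid\Pi,I)\ge-\tanh\Big(2n\int_\Omega\psi_i\Big)\ge-\lambda,\qquad\lambda=Cnr^{d+s}=Ct^dr^s.\tag{16}$$

The ratio $\lambda/\tau$ is a constant times $t^d$, so it can be made as small as we wish.

(V) *Comparison.* Put $\vartheta=\mathrm{TV}(\mathbb P,\mathbb Q)$. Then

$$\vartheta\le\Delta'+e^{-cn}+e^{-cm}.\tag{17}$$

Require $\lambda\le\tau/32$, and consider the event $\mathcal E=\{W\le-\tau\mu/2,\ \#I\le8\mu\}$. By (III) and Chebyshev's inequality,

$$\mathbb Q(\mathcal E^c)\le\frac4{\tau^2\mu}+\frac1{4\mu}\le\frac5{\tau^2\mu}.$$

Under $\mathbb P$, on $\{\#I\le8\mu\}$, the conditional mean of $W$ given $(\Pi,I)$ is at least $-\tau\mu/4$ by (16). Its conditional variance is at most $8\mu$. Thus $\mathbb P(\mathcal E)\le128/(\tau^2\mu)$, and

$$\vartheta\ge1-\frac{133}{\tau^2\mu}.\tag{18}$$

This gives $\vartheta\ge\frac12$ when $\tau^2\mu\ge266$.

Suppose now that $\tau^2\mu<266$. Let $\beta_k(y)$ be the expected sign of a sum of $k$ IID signs with mean $y$, where $\operatorname{sgn}0=0$. The binomial formula gives $\beta_k(0)=0$, $\beta_{2j}=\beta_{2j-1}$ for $j\ge1$, and

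$$\beta_{2j+1}'(y)=(2j+1)\binom{2j}j4^{-j}(1-y^2)^j.$$

Hence, with absolute constants,

$$c_2\min\{1,y\sqrt k\}\le\beta_k(y)\le C_2\,y\sqrt k,\qquad0\le y\le1.$$

Put $w=\min\{\mu,\sqrt\mu\}$. By the Paley–Zygmund inequality, $\#I^0\ge\max\{1,\mu/2\}$ with probability at least $\mu/(4+4\mu)$. Since $\tau\sqrt\mu<17$, part (III) yields

$$E_{\mathbb Q}(-\operatorname{sgn}W)\ge E\,\beta_{\#I^0}(\tau)\ge c_3\tau w,$$

where $c_3$ is an absolute constant.

Under $\mathbb P$, given $(\Pi,I)$, (16) shows that $W$ stochastically dominates a sum of $\#I$ IID signs with mean $-\lambda$. Using $E_{\mathbb Q}\#I\le4\mu$, we obtain

$$E_{\mathbb P}(-\operatorname{sgn}W)\le E_{\mathbb P}\min\{1,C_2\lambda\sqrt{\#I}\}\le\vartheta+C_2\lambda E_{\mathbb Q}\sqrt{\#I}\le\vartheta+4C_2\lambda w.$$

The two expectations of $-\operatorname{sgn}W$ differ by at most $2\vartheta$. Fix $t$ so that $\lambda/\tau\le\min\{1/32,\,c_3/(8C_2)\}$. Then

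$$\vartheta\ge c_3\tau w/6.\tag{19}$$

With $t$ fixed, (3) gives $\mu\asymp(m/n)N(n^{-1/d})\ge1$. Thus $w\asymp\sqrt\mu$ and $\tau\sqrt\mu\asymp\delta_{n,m}$.

By Lemma 1, $m\ge n/N(n^{-1/d})\ge cn^{\gamma/d}$. The exponential terms in (17) are therefore smaller than any power of $1/n$. Since $n^{-s/d}\le\delta_{n,m}\le C\sqrt n$, they can be absorbed into the constants. Now (17)–(19) give both bounds in (10) for $\Delta'$, and hence for $\Delta(n,m)$. □

**Proof of Corollary 1** Here $\delta_{n,m}^2\asymp m\,n^{-(2s+d-D)/d}$. Parts (1) and (2), and sufficiency in (3), follow from Theorems 1–3.

If $m_n\ge cn^{(2s+d-D)/d}$ along a subsequence, then eventually $m_n\ge n/N(n^{-1/d})$, because the latter is of order $n^{(d-D)/d}$. Theorem 3 then bounds $\Delta(n,m_n)$ away from zero along that subsequence. □

**Proof of Theorem 4** We may assume that $n$ is large enough for $J\ge j_1$. The proof of (14) then applies unchanged. Only nodes of level at most $J$ are visited, so the probability that any index passes any node is at most

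$$Cn\sum_{j\le J}N(r_j)r_j^d\exp(-cnr_j^d)\le C\exp\{-c'(\log n)^2\}.\tag{20}$$

Let $v^*$ be the node at which an index reflected at $v$ begins its search. Consider a second ideal procedure, with acceptance probabilities $(1+H_{v^*v})/2$. Its output is IID from a density $g_n$, built as before from $Q_v=f_v(1+H_{v^*v})$. Given $\mathcal A$, its output has the same law as the actual output whenever no node is passed. Hence the total variation distance from the actual output to $g_n^{\otimes n}$ is bounded by (20).

If $s\le1$, the last assertion of Lemma 4 gives $|Q_v-F|\le Cr_v^s$ on $V_v$. By Lemma 3, $\|g_n\|_s\le C$, and we take $g=g_n$.

If $s>1$, take $g=g_f$ from Theorem 2. The two ideal procedures differ only for indices reflected at levels greater than $J$. By (6) and (12), an index has such a label with probability at most $CN(r_J)r_J^d$. By (11), its two acceptance probabilities differ by at most $Cr_J^s$. Therefore

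$$\mathrm{KL}(g_n^{\otimes n}\,\|\,g_f^{\otimes n})\le CnN(r_J)r_J^{d+2s}\le C(\log n)^{2+4s/d}\delta_n^2.$$

Pinsker's inequality and (20) complete the proof. □

**Proof of Corollary 2** The law of $(Y_1,\dots,Y_n)$ is within $e_n$ of $g_f^{\otimes n}$ in total variation, which proves (1).

For (2) we may therefore assume that the $Y_i$ are IID from $g_f$. By Taylor's formula, the bias of $\hat f(x)$ is $O(h^s)$. By continuity of $g_f$,

$$nh^d\operatorname{Var}\hat f(x)\to\frac{g_f(x)}{(1-\varepsilon)^2}\int K^2=\frac{f(x)}{1-\varepsilon}\int K^2.$$

The normalized summands are bounded by $C(nh^d)^{-1/2}$, so Lindeberg's theorem applies. □
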